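# The Deterministic ERM-Oracle Complexity of Thresholds on an Unknown Order Is $T+\Theta\big(T(\log\log T)^2/\log T\big)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Li (2026) proved that a deterministic transductive learner for thresholds on an unknown order of $T$ instances, using a consistency-type ERM oracle, can be forced to make $M$ mistakes and $Q$ calls with $M+Q\ge T$. Sorting attains the optimal mistake bound with $2(T-1)$ calls, and the budgets between $T/2$ and $2T$ were left open.

We determine how far the lower bound can be raised. Put $\Delta=T(\log\log T)^2/\log T$. Against worst-case oracles, the optimal mistake bound requires $T+\Theta(\Delta)$ calls, as does every larger mistake bound up to $T/\log T$. The lower bound holds under a single selection rule announced before the learner. For every budget $Q$, the minimax number of mistakes is $\max\{T-Q,0\}+O(\Delta)$.

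Large samples are essential. If each call contains at most $s$ examples, the leading constant is $s/(s-1)$, and we determine the whole asymptotic tradeoff.

## 1. Introduction

A learner that reaches its concept class only through an oracle pays for both mistakes and calls. Attias, Hanneke and Ramaswami [AHR25] studied this tradeoff for thresholds on an unknown order. They obtained $O(\log T)$ mistakes with $O(\log T)$ expected calls using randomness, and with $O(T)$ calls without it.

Li [Li26] showed that this gap is real: deterministic learners can be forced to have $M+Q\ge T$. Write $M^*(T,Q)$ for the deterministic minimax number of mistakes with $Q$ calls. Theorem 7.1 of [Li26] gives
$$\max\{T-Q,\lfloor\log_2(T+1)\rfloor\}\le M^*(T,Q)\le\max\{T-Q,\lceil T/2\rceil\}.$$
The left side is attained for $Q\le T/2$ and for $Q\ge2(T-1)$, and is one too small at $(T,Q)=(5,3)$. The intermediate budgets are posed there as an open problem. At $Q=T$ these bounds allow anything from $\log T$ to $T/2$.

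**The lower bound can be raised, by a lower-order term.** We prove that $T+\Theta(\Delta)$ calls are necessary and sufficient for the optimal mistake bound. Li's leading constant is therefore correct, and sorting wastes a factor of two. Nevertheless, a learner with only $T$ calls must make $T^{1-o(1)}$ mistakes.

**Why large samples help.** A learner can force the oracle to split an interval by first learning a comparison and then asking for a concept that separates the two points. If the oracle splits off just one point, this costs two calls per point. A rejected large sample instead tells the learner that a point precedes *some* member of a set. Such statements can be stacked so that splitting off one point forces many others out with it.

**Contributions.**

1. **A tight second-order term (Theorem 3.1).** We give a lower bound under one pre-declared rule and a matching learner that works for every oracle.
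2. **The middle regime (Theorem 3.3).** We determine $M^*(T,Q)$ for all budgets up to an additive $O(\Delta)=o(T)$.
3. **Dependence on sample size (Theorem 3.4).** For each fixed bound on the sample size we find the limiting tradeoff. Sorting is asymptotically optimal when calls contain two examples.

**Techniques and what is portable.** The lower bound uses Li's endpoint pins but postpones them. Rejected samples are stored as constraints, and a potential measures the cost of honouring them. Its simplest part counts disjoint compared pairs, as in the classical adversary for the median [BFPRT73]. Another part weights the possible locations of a hidden set, in the spirit of [BJ85, DHUZ01]. That part makes no use of the order. The upper bound borrows from [SPP76] the idea of building small structures repeatedly and recycling their remains.

**Organization.** Sections 2 and 3 give the model and the results. Sections 4 and 5 outline the arguments, and Section 6 lists what remains open. The appendices contain the complete proofs.

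### 1.1 Related work

*Oracle-based learning.* The mistake-bound model is Littlestone's [Lit88]. The closest results are those of [AHR25, Li26] described above. Wu [Wu26] proves strong lower bounds for randomized transductive learners with a weighted ERM oracle, using specially constructed classes. They do not apply to thresholds.

*Learning and selecting in orders.* Alon, Moran and Moran [AMM26] learn an order from wrongly ordered pairs. The selection literature cited above uses binary comparisons. Here a call compares two sets, and a successful call returns a separating cut chosen by the oracle.

## 2. Model and conventions

We use the default convention E of [Li26]. The instances $x_1,\dots,x_T$ are announced in their order of arrival. The domain $X$ also contains a sentinel $x_0$, which is least in an otherwise unknown total order $\preceq$. The concepts are the $T+1$ nonempty prefixes of $X$, and one of them is the target. The *cutoff* of a concept is the number of instances in it. The learner predicts each label before seeing it.

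All learners are deterministic, logarithms have base two, and $\Delta=T(\log\log T)^2/\log T$.

**Oracles.** A call submits a labeled sample. A legal oracle returns a consistent concept, as a full label vector, or $\bot$ if there is none. Write $[A,B]$ for the sample labeling $A$ by $1$ and $B$ by $0$. For disjoint nonempty sets of instances,
$$[A,B]\text{ receives }\bot\quad\Longleftrightarrow\quad\min B\prec\max A.\tag{1}$$
A *pair call* has $|A|=|B|=1$. One pair call compares two points, and two suffice to split an interval. Hence a known interval of $n$ points can be sorted with $2(n-1)$ pair calls [AHR25, Li26].

**Who chooses the answer.** A *selection rule* is a legal oracle $\mathcal R(S,\preceq)$ that is fixed for all orders and known to the learner. The value $M^*(T,Q)$ is the least mistake bound achievable with at most $Q$ calls against every order, target and legal memoryless oracle. The value $M_s^*(T,Q)$ is defined in the same way for samples of at most $s$ examples.

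## 3. Main results

**Theorem 3.1 (Calls needed for few mistakes).** There are constants $c,C>0$ such that the following hold for all sufficiently large $T$.

(a) There is a selection rule under which every deterministic learner has, on some order and target,
$$Q+M\log\log T\ \ge\ T+c\Delta.$$

(b) There is a deterministic learner that makes at most $\lfloor\log(T+1)\rfloor$ mistakes and $T+C\Delta$ calls against every legal oracle.

The mistake bound in (b) is optimal even when the order is known [Li26, Lemma D.10]. Since $T\log\log T/\log T=o(\Delta)$, we obtain the following.

**Corollary 3.2.** For $\lfloor\log(T+1)\rfloor\le m\le T/\log T$, the least $Q$ with $M^*(T,Q)\le m$ is $T+\Theta(\Delta)$. Moreover, $M^*(T,T)=\Omega(T\log\log T/\log T)$.

Under the minimal-prefix rule, the sample $\{(x,1)\}$ reveals the rank of $x$, so $T$ calls sort the instances. That rule is therefore not the hardest one.

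**Theorem 3.3 (All budgets).** Uniformly in $Q\ge0$,
$$M^*(T,Q)=\max\{T-Q,0\}+O(\Delta).$$

**Theorem 3.4 (Bounded samples).** For fixed $s\ge2$, uniformly in $Q\ge0$,
$$M_s^*(T,Q)=\max\Big\{T-Q,\ \frac{sT-(s-1)Q}{s+1},\ 0\Big\}+O_s\Big(\frac T{\sqrt{\log T}}\Big).$$
The lower bound holds without the error term. The optimal mistake bound takes $\big(\frac s{s-1}+o(1)\big)T$ calls.

| Setting | Calls for the optimal mistake bound |
|---|---|
| Worst-case oracle, previous bounds [Li26] | between $T-O(\log T)$ and $2(T-1)$ |
| Worst-case oracle, or hardest pre-declared rule | $T+\Theta(\Delta)$ |
| Worst-case oracle, at most $s$ examples per call | $\big(\frac s{s-1}+o(1)\big)T$ |

## 4. The lower bound

**Postponed pins.** The adversary keeps a block of free points between a fixed initial segment and a fixed final segment. It may reject a sample by promising an inequality of the form (1) without choosing its witnesses. Roughly, each free point is worth $1+\eta$, where $\eta=\Theta(\Delta/T)$, and each outstanding promise costs $1$. Fixing a point while honouring one promise loses only $\eta$.

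**Short paths.** To fix one point, the adversary may first have to fix a whole path of witnesses. It keeps the sets in its promises polylogarithmically large and limits their overlap. A counting argument then supplies a path of length $O(\log T/\log\log T)$.

**Making paths expensive.** The learner can force a path by narrowing down a promise. A logarithmic term in the potential makes this take $\Omega(\log\log T)$ calls. These pay for the path when $\eta\log T/\log\log T$ is a small multiple of $\log\log T$.

## 5. The upper bound

**Stacked inequalities.** A point $z$ receives level $i+1$ when the learner finds that $z\prec\max W$ for a set $W$ of $k$ points of level $i$. If the oracle splits off a level-$d$ point at the upper end, it must also have split off one point of each lower level there. Levels up to $d\approx\log T/\log k$ fit in a small working set, and building them costs $1+1/k$ calls per removed point.

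**Forcing a split.** The learner also builds the mirror-image structure. With $O(\log k)$ calls it forces the oracle to split off either $k$ points at once or one level-$d$ point. The overhead per point is $O(1/k+\log^2k/\log T)$, which is $O(\Delta/T)$ for $k\approx\log T$.

## 6. Discussion and open problems

Our bounds are asymptotic, and we have not optimized the constants. Three questions remain.

- **Linear mistake budgets.** What is the order of $M^*(T,Q)-(T-Q)$ for $Q=\alpha T$ with $1/2<\alpha<1$? We show only that it is $O(\Delta)$.
- **Exactly $T$ calls.** Our bounds on $M^*(T,T)$ differ by a factor of $\log\log T$.
- **An explicit hardest rule.** The adversary below is explicit, but the pre-declared rule is obtained probabilistically.

## Appendix A. Proof of Theorem 3.1(a)

### 1. Parameters

Put
$$\delta=\tfrac1{20},\qquad\kappa=\lceil\sqrt{\log T}\rceil,\qquad p=\kappa^{-3/2},\qquad\theta=\frac1{2\kappa},\qquad\gamma=\frac8{\kappa^2},$$
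$$\Lambda=\frac\delta3\log\kappa,\qquad r=\lceil2\Lambda\rceil,\qquad D=\frac{2\log(2T)}{\log(\kappa/2)},\qquad\eta=\frac{\Lambda-2}{D+3}.$$
Then $\eta T=\Theta(\Delta)$ and $\Lambda\le\log\log T$. As $T\to\infty$, we have $\Lambda\to\infty$, $\eta/p\to0$ and $r/\sqrt\kappa\to0$. We assume throughout that $T$ is large.

Each definition and lemma has a mirror image, obtained by reversing the order of the instances and exchanging the labels.

### 2. States and replay

A *state* partitions the instances into two lists $L,R$ and a set $F$ of *free* points. It also contains a list of *clauses*. A clause $K$ has disjoint nonempty *sides* $B_K,A_K\subseteq F$, called its *bottom* and *top*. It promises that
$$\min B_K\prec\max A_K.$$
A *completion* is an order $x_0\cdot L\cdot\pi\cdot R$, with $\pi$ an ordering of $F$, that satisfies all clauses. Initially all instances are free and there are no clauses.

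Besides recording clauses, the adversary uses the following operations.

- A *left pin* of $x\in F$ is allowed if no top side equals $\{x\}$. It moves $x$ to the end of $L$, deletes every clause whose bottom contains $x$, and removes $x$ from all top sides. The deleted clauses are *discharged*.
- A *right pin* is the mirror image. It moves $x$ to the front of $R$.
- A *trim* removes a point from a side with at least two points.

Shrinking a side strengthens its promise. A discharged promise is witnessed by the pin that discharged it. So a completion satisfies every clause ever recorded, in its original form.

Given an order and a word $\sigma\in\{\text{left},\text{right}\}^T$, form a list of concepts as follows. Start with the cutoffs $0$ and $T$, and read $\sigma$. The $i$th occurrence of "left" appends cutoff $i$, and the $i$th occurrence of "right" appends cutoff $T-i$. Every concept appears.

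Let $O_{\preceq,\sigma}$ return the first consistent concept in this list, or $\bot$ if there is none. This is a legal memoryless oracle. If $\sigma$ begins with the directions of the pins made so far, those pins determine an initial part of the list, common to all completions. Call it the *current list*. It includes $\{x_0\}\cup L$ and $X\setminus R$.

For a sample $S$, let $A$ and $B$ be its free positive and free negative points. Call $S$ *settled* if any of the following holds:

- it is contradictory;
- it has a negative point in $\{x_0\}\cup L$ or a positive point in $R$;
- $A$ or $B$ is empty.

The adversary will answer each call in one of two ways.

1. It settles $S$ by zero or more pins and answers from the current list, returning $\bot$ if no listed concept is consistent.
2. It records a clause with $B_K\subseteq B$ and $A_K\subseteq A$, and returns $\bot$.

Every instance is pinned before its label is revealed. Labels are $1$ on $L$ and $0$ on $R$.

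**Lemma A.1 — Replay.** Stop at any time. Let $\preceq$ be a completion, and let $\sigma$ extend the word of pins made so far. Then the transcript is the one produced by $\preceq$, the target $\{x_0\}\cup L$ and the oracle $O_{\preceq,\sigma}$.

*Proof.* The labels agree with the target. Answers of the second kind are correct by (1).

Consider the state at an answer of the first kind. Every concept listed later lies between $\{x_0\}\cup L$ and $X\setminus R$. If such a concept is consistent with the settled sample, then $A$ or $B$ is empty, and one of these two listed concepts is consistent too. So the current list and the full list give the same answer. Determinism of the learner finishes the proof. ∎

### 3. Types of sides and the potential

A free point in no side is *fresh*. Each side receives one of four permanent types when it is recorded.

A **point side** consists of one point, which is fresh just before recording. While the clause exists, this point is *low* if it forms the bottom and *high* if it forms the top. A clause with two point sides is an *edge*, and its points are *ends*. If a clause has exactly one point side, that point is its *owner*.

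The other types of top side are recorded as follows.

| Type | Contents when recorded | Opposite side |
|---|---|---|
| **rim** | four low ends, none in another rim side | any |
| **soft** | $\kappa$ low owners | a point side |
| **hard** | a set of low owners | not a point side |

Bottom sides use high points instead. A point that lies in some side but in no point side is an *orphan*.

A point acquires a point side only when it is fresh, and it enters other sides only while it has a point side. This gives two structural facts.

- **(S1)** A point lies in at most one point side. Its other sides are all tops if it is low, and all bottoms if it is high. An end lies in at most one other side, which is a rim side. An owner's other sides are soft or hard. An orphan retains the restrictions of its last status.
- **(S2)** Every point in a soft side of $K$ is an orphan or owns a clause older than $K$.

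Let $\deg(x)$ be the number of soft sides containing $x$. Let $H\subseteq F$ contain each free point independently with probability $p$, and let $\mathcal E$ be the event that $H$ meets every hard side. Put
$$P=\Pr[\mathcal E],\qquad\mu(x)=\Pr[x\in H\mid\mathcal E].$$
Since $\mathcal E$ is increasing, $\mu(x)\ge p$. The adversary only computes these numbers and never samples $H$.

A state is *valid* if at most one rim side is a singleton and all degrees are at most $r+1$. It is *clean* if:

- **(C1)** no rim side is a singleton;
- **(C2)** $\deg(x)\le r$ and $\mu(x)\le\theta$ for all $x\in F$;
- **(C3)** every soft side has more than $\kappa/2$ points;
- **(C4)** there are no orphans.

The values of $\mu$ on a hard side sum to at least $1$. So under (C2), each hard side has at least $2\kappa$ points.

Define
$$\Psi=\sum_{W\text{ rim}}(4-|W|)+\gamma\sum_{W\text{ soft}}(\kappa-|W|)+\#\text{orphans}+\log\frac1P-\#\text{hard sides},$$
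$$\Phi=(1+\eta)|F|-\#\text{clauses}-\delta\Psi.$$
Initially $\Phi=(1+\eta)T$. Since $\Psi\ge-2\,\#\text{clauses}$, we always have $\Phi\le(1+\eta)|F|$.

We use two estimates repeatedly.

- **(E1)** Deleting a discharged clause raises $\Psi$ by at most $2$, and by at most $1$ unless both its sides are hard. Indeed, $P$ cannot decrease, and a clause with a point side has no hard side and leaves at most one new orphan.
- **(E2)** Suppose that removing $x$ from its non-point sides empties none of them. For a rim side, this raises $\Psi$ by at most $1$. For soft and hard sides, under (C2), it raises $\Psi$ by at most $\gamma r+2\theta\le1$. Indeed, the new value of $P$ is at least $\Pr[\mathcal E,\ x\notin H]\ge(1-\theta)P$.

### 4. Paths and cleaning

**Lemma A.2 — Pinning along a path.** Consider a valid state satisfying (C1). Let $x$ be low, or an orphan lying in top sides. There is a sequence of right pins, ending with $x$, that leads to a valid state with
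$$\Phi_{\rm new}-\Phi_{\rm old}\ \ge\ -\Lambda+\tfrac12\deg(x)+\delta\log\frac{\mu(x)}p.$$

*Proof.* Start a random walk at $x$. From the owner of a clause with a soft side, move to a uniform point of that side. Stop at any other point. The walk terminates by (S2).

A complete walk through sides $W_1,\dots,W_j$ has probability $\prod_i|W_i|^{-1}$. Reading walks backwards shows that at most $T(r+1)^j$ of them have $j$ steps. Since $\sum_{j\ge0}2^{-j-1}=1$, some complete walk satisfies
$$\prod_{i=1}^j|W_i|\le2T(2r+2)^j.$$
Let $u$ of its sides have at most $\kappa/2$ points. Using $(2r+2)^2\le\kappa/2$, we get
$$(j-u)\log(\kappa/2)\le\log(2T)+\tfrac j2\log(\kappa/2).$$
Thus $j\le D+2u$.

While the last point of the walk is low, extend the walk to a point in the top side of its clause. This adds at most two steps, through a rim side and an edge. We obtain distinct points $x=y_0,\dots,y_\ell$ with $\ell\le D+2u+2$. The last is a high end or an orphan lying in top sides, and the others are low.

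Pin $y_\ell,\dots,y_0$ to the right, in this order. The point $y_\ell$ lies in at most one bottom side, which is a rim side with at least two points. For $i<\ell$, the only bottom side containing $y_i$ was its own point side, whose clause has been discharged by its turn. So all the pins are allowed. At most one rim side shrinks, and the state remains valid.

The $\ell$ clauses along the path have no hard sides and leave no orphans. Each contributes at least $1$ to the change in $\Phi$. Each of the $u$ small soft sides contributes a further $\delta\gamma\kappa/2\ge2\eta$. Including the lost points and the possible rim shrinkage, these terms total at least
$$-(1+\eta)(\ell+1)+\ell+2\eta u-\delta\ \ge\ -1-\delta-\eta(D+3)\ \ge\ -\Lambda.$$

Every other discharged clause contributes at least $1-2\delta\ge1/2$, apart from its effect on $P$. By (S2), these include the $\deg(x)$ clauses with $x$ in a soft side.

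Finally, no hard side shrinks, and those containing $x$ disappear. Hence $P_{\rm new}\ge\Pr[\mathcal E\mid x\in H]=P\mu(x)/p$. ∎

**Lemma A.3 — Cleaning.** From any valid state, pins and trims lead to a clean state without decreasing $\Phi$.

*Proof.* Repeatedly treat the first condition that fails.

*(C1) fails.* Say $\{x\}$ is the rim top side of $K$. If $x$ is an end, pin its partner to the right. This is allowed because no other rim side is a singleton. Then, whether $x$ was an end or an orphan, pin $x$ to the right.

We pin at most two points and discharge equally many clauses. The singleton's term $3$ disappears from $\Psi$. Discharging $K$ adds at most $1$, and shrinking the partner's rim side adds at most $1$. So $\Phi$ changes by at least $\delta-2\eta\ge0$. At most one new rim singleton appears.

*(C2) fails at $x$.* Then $x$ lies in a soft or hard side, since otherwise $\deg(x)=0$ and $\mu(x)=p$. Apply Lemma A.2 or its mirror image. The change is nonnegative because
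$$r/2\ge\Lambda,\qquad\delta\log(\theta/p)=\delta(\tfrac12\log\kappa-1)\ge\Lambda.$$

*(C3) fails.* Take the youngest clause with a soft side of at most $\kappa/2$ points. Say its owner $x$ is low. Every top side containing $x$ is hard or is a soft side of a younger clause, so it has at least two points. Pin $x$ to the left. By (E2), $\Phi$ changes by at least
$$-\eta+\delta(\gamma\kappa/2-\gamma r-2\theta)=-\eta+\delta(3/\kappa-8r/\kappa^2)\ge0.$$

*(C4) fails.* All non-point sides now have at least two points. Trim an orphan from all its sides. By (E2), the drop in the number of orphans pays for this.

Every step preserves validity and reduces the total size of the sides. So the process ends in a clean state. ∎

### 5. Queries and predictions

We use Harris's inequality [Har60]: under a product measure on subsets of a finite set, an increasing event and a decreasing event are nonpositively correlated.

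**Lemma A.4 — A call costs at most one.** In a clean state, every call can be answered in one of the two permitted ways, leaving a valid state and decreasing $\Phi$ by at most $1$.

*Proof.* A settled sample needs no action. Otherwise, apply the first of the following cases that fits $A$. Each case either settles the sample or proposes a top side without changing the state.

*Case 1: $A$ contains a high point.* Pin it to the right. This settles the sample and discharges one clause. The loss is at most $\eta+2\delta$.

*Case 2: $A$ contains a low end lying in a rim side.* Pin its partner and then the point itself to the right. This settles the sample and discharges two clauses. The loss is at most $2\eta+2\delta$.

*Case 3: $A$ contains a fresh point.* Propose it as a point side.

*Case 4: $A$ contains four low ends.* Propose them as a rim side.

In the remaining cases $A=A_0\cup A_1$, where $A_0$ consists of at most three low ends lying in no rim side, and $A_1$ consists of low owners.

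*Case 5: $\Pr[H\cap A_1\ne\varnothing\mid\mathcal E]\ge1/2$.* Propose $A_1$. By (C2), $|A_1|\ge1/(2\theta)=\kappa$.

*Case 6: otherwise.* We pin all of $A$ to the left. Harris's inequality gives
$$\tfrac12<\Pr[H\cap A_1=\varnothing\mid\mathcal E]\le(1-p)^{|A_1|},$$
so $|A_1|\le1/p$.

Let $\bar A$ be the smallest superset of $A_1$ with the following property: if a soft side is contained in $\bar A$, then the owner of its clause belongs to $\bar A$. All points of $\bar A$ are low owners. Put $b=|\bar A\setminus A_1|$. Counting incidences with soft sides gives $b\kappa/2\le r(1/p+b)$. Hence
$$b\le\frac{4r}{p\kappa},\qquad|\bar A|\le\frac2p,\qquad b\theta\le\frac{2r}{\sqrt\kappa}\le\frac14.$$
It follows that
$$\Pr[H\cap\bar A=\varnothing\mid\mathcal E]\ge\tfrac14.\tag{A.1}$$
In particular, no hard side is contained in $\bar A$.

Pin the points of $\bar A$ to the left, taking owners of younger clauses first. A top side that blocked one of these pins would have to be a soft side contained in $\bar A$ before the pins began. Its owner belongs to $\bar A$ and, by (S2), has already been pinned. That clause has therefore been discharged, so all the pins are allowed.

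Each pin discharges one clause, leaves no orphan and shrinks at most $r$ soft sides. By (A.1), $P$ falls by a factor of at most $4$ in total.

Now pin $A_0$ to the left, which settles the sample. The total loss is at most
$$\frac2p(\eta+\delta\gamma r)+2\delta+3(\eta+\delta)=5\delta+o(1)<1.$$

Cases 1, 2 and 6 shrink at most one rim side, so they leave a valid state.

If $A$ produced a proposal, apply the mirror-image cases to $B$. Either they settle the sample, or we have two proposals and record them as a clause. A proposal from Case 5 is reduced to $\kappa$ points and declared soft if the other proposal is a point side. Otherwise it is kept whole and declared hard. Degrees rise by at most one, so the state is valid.

Each new hard side is met with conditional probability at least $1/2$ given $\mathcal E$. If there are two, these events are conditionally independent, because hard tops consist of low points and hard bottoms of high points. So $\log(1/P)$ rises by at most the number of new hard sides. Thus $\Psi$ does not increase, and $\Phi$ falls by at most $1$. ∎

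**Lemma A.5 — A mistake costs at most $\Lambda$.** In a clean state, any free point can be pinned in either prescribed direction, possibly after other pins. The resulting state is valid and $\Phi$ falls by at most $\Lambda$.

*Proof.* By symmetry, consider a right pin. For a low point use Lemma A.2. For a high point use Case 1 above. A fresh point costs $1+\eta$. ∎

The adversary is now specified. It answers calls by Lemma A.4. When the learner predicts on a free point, it uses Lemma A.5 to make the prediction wrong. It cleans after every event. Between events,
$$Q+\Lambda M\ \ge\ (1+\eta)T-\Phi.\tag{A.2}$$

Alternating Lemmas A.3 and A.5 empties $F$ from any valid state, so every valid state has a completion. After all predictions, $\Phi=0$. With Lemma A.1, this already proves the lower bound against worst-case memoryless oracles.

### 6. Fixing the rule before the learner

It remains to make the word $\sigma$ a function of the order.

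**Lemma A.6 — Many completions.** A clean state with $n$ free points has at least $\lceil n/6\rceil!$ completions.

*Proof.* Since $\mathbb E[|H|\mid\mathcal E]\le\theta n$, some set $H_0$ of at most $\theta n$ points meets every hard side. Trim each hard side to its intersection with $H_0$. The state is still valid, so it has a completion.

Using this completion, draw an arc from $\min B_K$ to $\max A_K$ for each clause. The resulting graph on $F$ is acyclic, and each of its topological orders gives a completion of the original state.

There are at most $n/2$ rim sides and at most $2rn/\kappa$ soft sides. Hence at most $n/2+2rn/\kappa+\theta n\le2n/3$ points are chosen from non-point sides. Each remaining point meets at most one arc. So there are at least $n/6$ sources or at least $n/6$ sinks. These can be placed first, or last, in any order. ∎

Put $n_0=\lceil30T/\log T\rceil$, so that $\lceil n_0/6\rceil!\ge16^T$. A set of completions is determined by $L$, $R$ and the set of pairs $(B_K,A_K)$. There are therefore at most $(T+2)!\,2^{3^T}$ such sets.

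Assign to each order an independent uniform word $h(\preceq)$. The probability that a given word is missed on a given set of at least $16^T$ orders is at most $e^{-8^T}$. Since
$$(T+2)!\,2^{3^T}\,2^T\,e^{-8^T}<1,$$
we can fix $h$ so that it takes every value on the completions of every clean state with at least $n_0$ free points. Announce the rule
$$\mathcal R(S,\preceq)=O_{\preceq,h(\preceq)}(S).$$

Given a learner, run the adversary. Stop after $2T$ calls, or just before the event that, with its cleaning, would leave fewer than $n_0$ free points, whichever comes first. Extend the current word of pins to a word $\sigma$, and choose a completion with $h(\preceq)=\sigma$. By Lemma A.1, the announced rule reproduces the transcript on this order and the target $\{x_0\}\cup L$.

If $2T$ calls were made, the theorem holds. Otherwise the stopping state has $\Phi\le2n_0+\Lambda$, and (A.2) gives
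$$Q+\Lambda M\ge(1+\eta)T-2n_0-\Lambda\ge T+\eta T/2.$$
This proves Theorem 3.1(a). ∎

## Appendix B. Proof of Theorems 3.1(b) and 3.3

### 1. Cuts and links

Fix $2\le k\le\lceil\log T\rceil$ and put
$$d=\Big\lfloor\frac{\log T}{4\log k}\Big\rfloor,\qquad w=T^{1/3}.$$

The learner works on a known interval of the order, called the *core*. A successful call with positive and negative points in the core splits it into two nonempty intervals. To *cut* is to keep a larger one as the core and set the other aside as a *lower* or *upper piece*.

Some points receive permanent marks, each consisting of a direction (up or down) and a level in $\{0,\dots,d\}$. We describe up-points; down-points are their mirror image.

A *link* $(z,W)$ records a known inequality $z\prec\max W$. Its *head* $z$ is an up-point of level $i+1$, and $W$ consists of $k$ up-points of level $i$. The link *closes* when $z$ enters a lower piece or some point of $W$ enters an upper piece. While it is open, both $z$ and $\max W$ are in the core.

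A marked core point is *available* if it belongs to the set $W$ of no open link.

An *up-building step* is performed only when fewer than $k$ up-points of level $d$ are available. It takes an unmarked core point $z$ and acts as follows.

- If some level $i<d$ has a set $W$ of $k$ available up-points, call $[W,\{z\}]$. On $\bot$, mark $z$ as an up-point of level $i+1$ and record $(z,W)$. On success, cut.
- Otherwise mark $z$ as an up-point of level $0$, without a call.

Thus each point heads at most one link and belongs to the set of at most one open link. Call a level-$d$ point *spent* if it is an up-point in an upper piece or a down-point in a lower piece.

**Lemma B.1 — Charging and working space.** Consider any sequence of building steps and additional cuts. Let $g$ be the number of marked points set aside.

(a) The closed links can be charged to distinct marked points set aside.

(b) At most $g/(d+1)$ points are spent.

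(c) There are $o(w)$ marked core points and $o(w)$ open links.

*Proof.* It suffices to treat up-points.

(a) When a lower piece closes a link, charge its head. When an upper piece closes it, charge one point of $W$ in that piece. A point is set aside only once, so it is charged at most once.

(b) Suppose an up-point $z$ of positive level is in an upper piece. Its link is closed and was charged to a point of the preceding level in an upper piece. By (a), this map is injective. Iterating it assigns disjoint sequences of $d+1$ marked points to the spent points.

(c) The open links make the up-points in the core into a forest, with each head the parent of the core points in its set. The roots are the available points. Every open link has a child in the core, so the number of leaves is
$$\lambda=\#\text{up-points in the core}-\#\text{open links}.$$
Recording a link preserves $\lambda$. By (a), a cut cannot increase it. So $\lambda$ increases only when a level-$0$ mark is made.

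Just before such a mark, each level has at most $k-1$ roots. The forest then has at most $(k-1)\sum_{i\le d}2k^i<2k^{d+1}$ points. Hence $\lambda\le2k^{d+1}$ at all times, and the forest always has at most $2(d+1)k^{d+1}=o(w)$ points. ∎

### 2. Shrinking the core

**Lemma B.2 — Peeling.** Let $N\ge T^{2/3}$. A core with more than $N$ points can be reduced to at most $N$ points using at most
$$\rho\sum_U\min\{|U|,w\}+w\tag{B.1}$$
calls, where $U$ ranges over the pieces and $\rho=1+O(\Delta/T)$.

*Proof.* Take $k=\lceil\log T\rceil$. Repeat the following procedure, stopping as soon as the core has at most $N$ points. By Lemma B.1(c), unmarked core points always exist.

Build until there are $k$ available up-points $A$ and $k$ available down-points $B$, all of level $d$. Call $[A,B]$. On success, cut; the piece contains $A$ or $B$.

On $\bot$, we know that $\min B\prec\max A$. Split $A$ into halves and test one half against $B$. By (1), this identifies a half that preserves the inequality. Continue, and then do the same for $B$, ignoring any returned concepts. After at most $2\lceil\log k\rceil$ calls we have $b\in B$ and $a\in A$ with $b\prec a$. Call $[\{b\},\{a\}]$, which succeeds, and cut. Either $a$ or $b$ becomes spent.

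Charge the calls as follows.

- A rejected building call created a link. Closed links are charged by Lemma B.1(a), and open links number $o(w)$.
- A successful building call with an upper piece is charged to its unmarked point $z$, which lies in that piece.
- A successful building call with a lower piece, or a successful initial call $[A,B]$, sets aside at least $k$ marked points. Charge $1/k$ to each.
- The remaining calls number at most $2\lceil\log k\rceil+2$ per spent point. Spread them over the marked points set aside, using Lemma B.1(b).

Each piece has at most $w$ charged points, and each point pays at most
$$\rho=1+\frac1k+\frac{2\lceil\log k\rceil+2}{d+1}=1+O(\Delta/T).$$
This count bounds the calls throughout the run, and only boundedly many marks occur between calls. So the procedure terminates. ∎

**Lemma B.3 — Small blocks.** For $T^{2/3}\le N\le T$, the learner can partition the instances into consecutive blocks of at most $N$ points, in known order, with $\rho(T-N)+O(T^{2/3})$ calls. No calls are needed if $N=T$.

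*Proof.* Apply Lemma B.2 to all instances, and recursively, with fresh marks, to every piece larger than $N$. Each run ends with a core of more than $N/2$ points. These cores are disjoint, so there are at most $2T^{1/3}$ runs.

In (B.1), the additive terms, the reprocessed pieces and the last piece of each run together contribute $O(wT^{1/3})=O(T^{2/3})$.

All other pieces are pairwise disjoint. They also avoid the core of the first run just before its last cut, since that cut produces two final blocks. That core has more than $N$ points, so these pieces have total size at most $T-N$. ∎

### 3. Prediction

*Proof of Theorem 3.1(b).* Apply Lemma B.3 with $N=\lceil T^{2/3}\rceil$. Maintain an interval of candidate cutoffs, initially $\{0,\dots,T\}$, and predict with a median candidate until a mistake occurs. Finding this concept requires sorting at most one block.

A mistake shows on which side of the candidate the true cutoff lies, leaving at most half the candidates. So there are at most $\lfloor\log(T+1)\rfloor$ mistakes. The sorting uses $O(N\log T)=o(\Delta)$ further calls. ∎

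*Proof of Theorem 3.3.* The lower bound is the inequality $M+Q\ge T$ of [Li26, Theorem 4.1]. For the upper bound take
$$N=\min\big\{T,\ \max\{T-Q,0\}+\lceil C'\Delta\rceil\big\}.$$
If the constant $C'$ is large enough, Lemma B.3 uses at most $Q$ calls.

Run the halving procedure above with only the block boundaries, including $0$ and $T$, as candidates. This needs no calls and makes $O(\log T)$ mistakes. If all boundaries are eliminated, the true cutoff lies inside one known block, and all labels outside that block are known. Guessing inside it adds at most $N$ mistakes. ∎

## Appendix C. Proof of Theorem 3.4

Put $\beta=s/(s-1)$.

### 1. Lower bound

Use the states of Appendix A, §2, with disjoint edges as the only clauses. Take the potential $\beta|F|-\#\text{edges}$. An unsettled sample has $1\le|A|,|B|\le s-1$.

- If $A$ contains a high end, pin it to the right. The loss is $\beta-1\le1$.
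- If $A$ consists of low ends, pin them all to the left. The loss is at most $(s-1)(\beta-1)=1$.
- If neither case applies, try their mirror images for $B$.
- Otherwise both sets contain a fresh point. Record an edge, at a loss of $1$.

A prediction on a free point is made wrong by pinning that point, preceded by its partner if necessary. The loss is at most $2\beta-1$.

By Lemma A.1, some fixed instance and memoryless oracle have $Q+(2\beta-1)M\ge\beta T$. Equivalently,
$$(s-1)Q+(s+1)M\ge sT.$$
Together with Li's bound $M+Q\ge T$, this gives the stated lower bound.

### 2. Peeling with small samples

We prove Lemma B.2 with $\rho=\beta+O_s(1/\sqrt{\log T})$, using samples of size at most $s$. For $s=2$, two pair calls produce a cut, so $\rho=2$ works.

For $s\ge3$, put $k=s-1$ and $j=k\lceil\sqrt d\rceil$. Build only up-points. Whenever a set $W$ of $k$ level-$d$ points is available, perform the following *round*, starting with $Z=\varnothing$. End the round immediately if an upper piece meets $W$.

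1. While $|Z|<j$, call $[W,\{z\}]$ for an unmarked core point $z\notin Z$. On $\bot$, add $z$ to $Z$ without marking it. On success, cut. A lower piece contains $W\cup Z$ and ends the round. An upper piece that misses $W$ also misses $Z$.
2. Find $a=\max W$ with $k-1$ pair calls. Divide $Z$ into groups of size $k$. For each group that still meets the core, call $[G,\{a\}]$, where $G$ is its part in the core. This call succeeds; cut.

Charge building calls as before. Charge each successful call of step 1 with an upper piece to its point $z$. The other calls of a round fall into three cases.

- If an upper piece meets $W$, a point becomes spent. There are at most $2j+k$ calls to charge, and Lemma B.1(b) applies.
- If the round ends with a lower piece in step 1, charge $1$ to each point of $Z$ and $1/k$ to each point of $W$.
- Otherwise all $j$ points of $Z$ are set aside, with at most $j+j/k+k$ calls. Charge them equally.

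A round interrupted when the core becomes small contributes $o(w)$ uncharged calls. Each piece still has at most $w$ charged points, and each point pays at most
$$1+\frac1k+\frac kj+\frac{2j+k}{d+1}=\beta+O_s(1/\sqrt{\log T}).$$

Lemma B.3 now holds with this $\rho$. The prediction step of Theorem 3.1(b) uses only pair calls, so $(\beta+o(1))T$ calls give the optimal mistake bound.

### 3. The tradeoff

We use the pairing idea behind Li's protection algorithm. A compared pair $a\prec b$ costs at most one mistake. If $a$ arrives first, predict $1$, and if $b$ arrives first, predict $0$. A mistake on the first point determines the label of the second. Hence $q\le n/2$ pair calls give at most $n-q$ mistakes on $n$ points. This settles $Q\le T/2$.

For $Q>T/2$, form blocks of size at most $N$ and halve over their boundaries, as in Theorem 3.3. Then apply pairing to the one remaining block. This makes at most $N/2+O(\log T)$ mistakes with at most
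$$\beta(T-N)+N/2+O_s(T/\sqrt{\log T})$$
calls. If $N=T$, it uses at most $T/2$ calls. For a large enough constant $C_s$, the budget is therefore met by
$$N=\min\Big\{T,\ \Big\lceil\frac{2\max\{\beta T-Q,0\}}{2\beta-1}+\frac{C_sT}{\sqrt{\log T}}\Big\rceil\Big\}.$$
Since $(\beta T-Q)/(2\beta-1)=(sT-(s-1)Q)/(s+1)$, the theorem follows. ∎

## References

[AHR25] I. Attias, S. Hanneke and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. NeurIPS 2025. arXiv:2506.00135.

[AMM26] N. Alon, S. Moran and S. Moran. Sorting from counterexamples. arXiv:2608.21579, 2026.

[BFPRT73] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest and R. E. Tarjan. Time bounds for selection. *J. Comput. System Sci.* 7, 1973.

[BJ85] S. W. Bent and J. W. John. Finding the median requires $2n$ comparisons. STOC 1985.

[DHUZ01] D. Dor, J. Håstad, S. Ulfberg and U. Zwick. On lower bounds for selecting the median. *SIAM J. Discrete Math.* 14, 2001.

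[Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[Li26] X. Li. An exponential deterministic–randomized gap in ERM-oracle complexity for thresholds on an unknown order. arXiv:2609.10196, 2026.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[SPP76] A. Schönhage, M. Paterson and N. Pippenger. Finding the median. *J. Comput. System Sci.* 13, 1976.

[Wu26] C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.
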